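# Matching Pursuit without Projections: Stable Recovery of Signals That Are Sparse in an Arbitrary Known Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy recovery of a signal $x=D\alpha$ with $k$-sparse $\alpha$ relies on a projection that searches all supports. Cheaper substitutes are known for special dictionaries, such as those with the restricted isometry property. This article removes the projection for every known dictionary of $N$ unit atoms.

For fixed $k\ge2$ and any chosen accuracy $\eta$, a Gaussian matrix $\Phi$ with $\exp(O_k((\log\log N)^{k-1}))$ rows has the following property with high probability. For all such signals and all noise vectors $e$, a deterministic algorithm computes from $\Phi x+e$ an estimate with error at most $10\|e\|+\eta\|\alpha\|$. The number of rows depends neither on $\eta$ nor on the conditioning of $D$. The algorithm uses $O_k(N^{C_0}\log(2/\eta))$ real arithmetic operations, where $C_0$ is an absolute constant.

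For growing $k$ and any fixed $\epsilon>0$, the exponent becomes $\epsilon k+O(1)$ and the number of rows is quasi-polynomial in $k\log N$. These results follow from a theorem about general loss functions, which also covers denoising. The algorithm returns the signal, not its coefficients.

**Keywords:** Signal recovery, Matching pursuit, Compressed sampling, Coherent dictionaries

## 1. Introduction

Let $D\in\mathbb R^{n\times N}$ be a dictionary whose columns, called atoms, have unit length. Many recovery problems take the form

$$\min_x\ \ell(x)\quad\text{subject to}\quad x=D\alpha,\ \ \|\alpha\|_0\le k, \tag{1}$$

where $\ell$ is a differentiable loss. In compressed sampling one observes $y=\Phi x+e$ with an $m\times n$ matrix $\Phi$, and $\ell(x)=\|y-\Phi x\|^2$. In denoising, or in regression with design matrix $D$, one takes $\Phi=I$. Unmarked norms are Euclidean.

For Gaussian $\Phi$, exhaustive search recovers every sparse signal with error $O(\|e\|)$ from $m=O(k\log N)$ measurements, whatever the dictionary. It examines about $N^k$ supports. CoSaMP [2] and its extensions [3–6] avoid this search if they are given a projection onto the sparse signals, or a good approximation of it. Kien, Minh and Cuong [1] replace the projection by inner products when $D$ has the restricted isometry property (RIP).

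This article obtains the same type of error bound, with more measurements, without any projection and without any condition on $D$. The method *locates* the signal. It finds a low-dimensional subspace that nearly contains $x$, among a family of subspaces whose size is bounded independently of the accuracy.

## 2. Matching pursuit with projections

Write $D_\Omega$ for the atoms indexed by $\Omega$, and $\Pi_\Omega$ for the orthogonal projection onto their span. For a subspace $G$, write $\Pi_G$ similarly. Gradient matching pursuit [1, 3] repeats the following steps from an estimate $x$ with support $\Omega_0$.

**Identify:** Choose $\Omega$ with $|\Omega|\le 2k$ to maximize $\|\Pi_\Omega\nabla\ell(x)\|$.

**Combine and estimate:** Let $b$ minimize $\ell$ on the span of $D_{\Omega\cup\Omega_0}$.

**Remove and update:** Choose $\Omega_0$ with $|\Omega_0|\le k$ to maximize $\|\Pi_{\Omega_0}b\|$, and put $x=\Pi_{\Omega_0}b$.

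The first and last steps are the obstacle. Under standard complexity assumptions, finding the best $k$ atoms takes time $N^{\Omega(k)}$ [8]. Inner products with the atoms are no substitute in general, because a sparse combination can be almost orthogonal to every atom. The analyses in [4–6] therefore assume approximate projections, which are available for particular models. The convex method of [7] assumes instead that $D$ is a tight frame and that $D^Tx$ is compressible.

The closest results for arbitrary $D$ come from sparse regression.

- Kelner, Koehler, Meka and Rohatgi [9] add new atoms so that sparse signals have small $\ell_1$ norm. For constant $k$ they use $O(N^{k-1/2})$ atoms and time about $N^{k-\Omega(1/k)}$, with a nearly optimal number of samples.
- Chandrasekaran, Meka and Stavropoulos [10] obtain polynomial time when the support is uniformly random. They ask whether time $N^{o(k)}$ and $o(N)$ samples are possible for every support.

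The error bounds in these two results grow with the size of the signal at a fixed noise level. In the theorem below, the only such term can be made arbitrarily small by computation alone.

## 3. Development of the matching pursuit algorithm

Assume $N\ge\max(n,k,16)$, repeating atoms if necessary. Fix an integer $t\ge2$, a number $\kappa\ge1$ and an accuracy $0<\eta\le1$. A support will be divided into $t$ parts of size at most $q$. Put

$$q=\lceil k/t\rceil,\qquad P=N^q,\qquad L=\lceil\ln\ln P\rceil .$$

The following constants depend only on $t$:

$$\theta=4^{-t-1},\quad \beta=8^{-2t/\theta},\quad c=2^{t^2+t},\quad \delta=\frac1{2^{t+2}c^2},\quad c_1=2^{t+1}c,\quad \gamma=\frac1{4c_1}.$$

Starting from $W_1=1$ and $Q_1=q$, define for $2\le j\le t+1$

$$W_j=2R_jW_{j-1},\qquad Q_j=2^{t+2}W_jQ_{j-1}.$$

Here $R_{t+1}=t/(\beta\gamma^2)$. For $j\le t$ we take $\tau_j=\delta^2/Q_{j-1}$ and $R_j=\tau_j^{-C_1L}$, with the constant $C_1=C_1(t)$ of Lemma 2. Finally, put

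$$\Lambda=c_1\sqrt{2Q_t},\qquad J=\lceil4\kappa\Lambda^2/\gamma^2\rceil,\qquad d_{\max}=\frac{\ln(tP)}{\ln 8^t}.$$

**Systems of labels.** The algorithm keeps a weighted list of candidates for each part of the support. A *leaf at position* $a\in[t]$ consists of a $q$-subset $\Omega\subseteq[N]$ and a string of integers $s_E$ for every $E\subseteq[t]$ with $a\in E$ and $|E|\ge2$. A *system* is a finite set of leaves with weights $p\ge1/(tP^2)$, whose total at each position is at most 1.

A leaf is a *label of type* $\{a\}$. For each larger set $E\ni a$, it also defines the *label of type* $E$, namely $(E,(s_{E'})_{E'\supseteq E})$. Different leaves may define the same label. The *level* of a label is the size of its type. We add one root label $o$ of level $t+1$.

Write $u\prec z$ if $z$ has strictly larger type and is obtained from $u$ by this restriction of strings, or if $z=o\ne u$. Let $p(z)$ be the total weight of the leaves $u\preceq z$. A system has at most $P_1=2^tt^2P^2$ labels, and every non-leaf label satisfies

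$$p(z)\le\sum_{u\prec z}p(u)\le2^tp(z). \tag{2}$$

**Matrices.** A leaf with set $\Omega$ carries the matrix $C_u=\eta^{-2}D_\Omega D_\Omega^T$. Every other label $z$ will carry a positive semidefinite matrix $C_z$, which collects directions shared by the labels below it. For every label define

$$K_z=I+\sum_{z'\succeq z}C_{z'},\qquad K_z^-=K_z-C_z,$$

$$\Delta_z=(K_z^-)^{-1}-K_z^{-1},\qquad r_z=\operatorname{tr}(C_zK_z^{-1})=\operatorname{tr}(K_z^-\Delta_z).$$

The number $r_z$ plays the role of a rank. Inequalities between symmetric matrices refer to the semidefinite order. For $u\prec z$ we have $K_u^-\ge K_z$, and hence

$$0\le\Delta_u\le K_z^{-1}\le I,\qquad \operatorname{tr}(K_z\Delta_u)\le r_u. \tag{3}$$

For $z$ of level $2\le j\le t$, let $\mu_z$ be the probability measure proportional to $p$ on $\{u:u\prec z\}$. On this set put

$$H_z(u,v)=\operatorname{tr}(K_z\Delta_uK_z\Delta_v)/Q_{j-1}.$$

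**Algorithm LMP (Locating Matching Pursuit).** All choices are made by fixed deterministic rules.

**Input:** $D,k,t,\kappa,\eta$ and the loss $\ell$.

**Initialize:** Place one system of depth 0 in a queue. At each position it contains every $q$-subset, with empty strings and weight $1/P$.

**Loop:** Take a system from the queue.

1. **Balance.** Compute the matrices $C_z$ of Lemma 1.

2. **Assign.** Start with $G_0=\{0\}$. While some unit vector $h\perp G_0$ has $h^TC_oh>1$, add $h$ and $C_oh$ to $G_0$. Then factor $\Delta_z=U_zU_z^T$ with $U_z\in\mathbb R^{n\times n}$, for each $z\ne o$. The *tests* are the zero vector and the normalized nonzero columns of the matrices $(I-\Pi_{G_0})K_oU_z$.

3. **Identify, combine and estimate.** Let $b_i$ denote the minimizer of $\ell$ on $G_i$. For $0\le i<J$, choose a test $w$ maximizing $|\langle\nabla\ell(b_i),w\rangle|$, and put $G_{i+1}=G_i+\mathbb Rw$. Record $b=b_J$.

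4. **Split.** For each pair of incomparable sets $A,B\subseteq[t]$, form one child system as follows. Put $E=A\cup B$. For each label $z$ of type $E$, apply Lemma 2 to $\mu_z,H_z,\tau_{|E|}$ to obtain a list of sets $S$. For a leaf below $z$, let $u$ be its label of type $A$ if its position is in $A$, and its label of type $B$ otherwise. Replace the leaf by one copy for each listed $S\ni u$. In that copy, append the index of $S$ to $s_E$ and multiply the weight by $\mu_z(S)^\theta$.

5. **Remove.** Mark each label $z\ne o$ for which
$$b^T\Delta_zb>\gamma^2\,b^TK_o^{-1}b. \tag{4}$$
For each position $a$, form one child system. At that position keep only the leaves equal to or below a marked label, and divide their weights by $\beta$.

6. **Update.** In each child, delete the leaves of weight less than $1/(tP^2)$. Add the child to the queue if its depth is at most $d_{\max}$ and no position is empty.

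**Until:** The queue is empty.

**Output:** The recorded estimate $\hat x$ with the smallest loss.

**Theorem.** *There are an absolute constant $C_0$ and a constant $C=C(t,\kappa)$ with the following property. Put*

$$M=(2q)^{CL^{t-1}}. \tag{5}$$

*For every $D,k,\eta$ there is a family $\mathcal F$ of at most $e^M$ subspaces, each of dimension at most $M$, which does not depend on the loss. Suppose that $\ell$ is differentiable and that*

$$\rho^-\|h\|^2\le\ell(b+h)-\ell(b)-\langle\nabla\ell(b),h\rangle\le\rho^+\|h\|^2\qquad(b,h\in F,\ F\in\mathcal F), \tag{6}$$

*where $0<\rho^-\le\rho^+\le\kappa\rho^-$. Then, for every $x=D\alpha$ with $\|\alpha\|_0\le k$,*

$$\|\hat x-x\|\le\frac{2\varepsilon(x)}{\rho^-}+\eta\|\alpha\|,\qquad \varepsilon(x)=\max_{F\in\mathcal F}\|\Pi_F\nabla\ell(x)\|. \tag{7}$$

*LMP uses at most $CN^{C_0q}\ln(2/\eta)$ real arithmetic operations, including comparisons and square roots. In addition, it makes at most $MN^q$ gradient evaluations and minimizations of $\ell$ over subspaces of dimension at most $M$.*

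For fixed $k\ge2$, the choice $t=k$ gives the exponent $C_0$ and $M=\exp(O_{k,\kappa}((\log\log N)^{k-1}))$. For arbitrary $k$ and fixed $t$, the exponent is at most $C_0k/t+C_0$, and $M\le\exp(O_{t,\kappa}(\log^t(k\log N)))$.

**Corollary 1 (compressed sampling).** *Fix $D,k,t,\eta$ and take $\kappa=3$. Let $\Phi$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge C_2M$. With probability at least $1-2e^{-c_2m}$, the following holds simultaneously for all $k$-sparse $\alpha$ and all $e$. Given $y=\Phi D\alpha+e$, LMP with the loss $\|y-\Phi x\|^2$ returns $\hat x$ with*

$$\|\hat x-D\alpha\|\le10\|e\|+\eta\|\alpha\|.$$

*The constants $C_2,c_2>0$ are absolute. The noise level is not an input.*

**Corollary 2 (denoising).** *Take $\kappa=1$. Let $y=x_0+\sigma g$, where $x_0\in\mathbb R^n$ is arbitrary and $g$ is standard Gaussian. For $s>0$, with probability at least $1-e^{-s}$, LMP with the loss $\|y-x\|^2$ gives*

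$$\|\hat x-x_0\|\le\inf_{\|\alpha\|_0\le k}\big(5\|D\alpha-x_0\|+\eta\|\alpha\|\big)+10\sigma\sqrt{M+s}.$$

This has the form of the bound for best subset selection, with $M$ in place of $k\log N$, for every design $D$. It does not conflict with the lower bound of [11], which concerns estimators that return $k$-sparse coefficients.

## 4. Proof of the theorem

In this section $P^{O(1)}$ denotes a bound with an absolute exponent and a leading constant depending only on $t$ and $\kappa$.

**Lemma 1.** *For every system, positive semidefinite matrices $C_z$ can be computed in $P^{O(1)}\ln(2/\eta)$ operations so that each label $z$ of level $j$ has $r_z\le Q_j$ and, if $j\ge2$,*

$$\sum_{u\prec z}p(u)\Delta_u\le\frac{p(z)}{R_j}K_z^{-1}. \tag{8}$$

**Lemma 2.** *There is a constant $C_1=C_1(t)$ with the following property. Let $\mu$ be a strictly positive probability measure on a set $\mathcal U$ of at most $P_1$ elements, and let $0<\tau\le1/2$. Let $H$ be a positive semidefinite matrix with entries in $[0,1]$ such that*

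$$\sum_u\mu(u)H(u,v)\le\tau^{C_1L}\qquad\text{for every }v.$$

*In $P^{O(1)}$ operations one can list sets $S\subseteq\mathcal U$ such that every pair $u\ne v$ with $H(u,v)\ge\tau$ lies in a listed set, and*

$$\mu(S)\le\beta\ \text{ for every }S,\qquad \sum_{S\ni u}\mu(S)^\theta\le1\ \text{ for every }u. \tag{9}$$

Now fix $x=D\alpha$ with $\|\alpha\|_0\le k$. Dividing and padding its support gives

$$x=\sum_{a=1}^tD_{\Omega_a}\alpha_a,\qquad|\Omega_a|=q,\qquad\|\alpha_a\|\le\|\alpha\|.$$

A *lift* of $x$ in a system is a choice of one leaf with set $\Omega_a$ at each position $a$, such that the leaves at positions in $E$ have the same string $s_E$ for every $E$. A lift defines one label $z_A$ of each nonempty type $A$. We abbreviate $C_{z_A},K_{z_A},\Delta_{z_A}$ to $C_A,K_A,\Delta_A$. Put

$$\|x\|_o=(x^TK_o^{-1}x)^{1/2},\qquad \zeta=\max(\|x\|_o,\ \eta\|\alpha\|).$$

**Lemma 3.** *Suppose that a lift satisfies*

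$$\operatorname{tr}(K_{A\cup B}\Delta_AK_{A\cup B}\Delta_B)\le\delta^2\qquad\text{for all incomparable }A,B. \tag{10}$$

*Then there are vectors $\xi_A$ with*

$$x=K_o\sum_A\Delta_A^{1/2}\xi_A,\qquad\sum_A\|\xi_A\|\le c_1\zeta. \tag{11}$$

Lemma 1 is inspired by Forster's isotropic scaling [12]. The proof of Lemma 2 extracts small sets from random walks, as in [13], and combines them by multiplicative weights. The use of additional test vectors follows [9], and the estimate (14) below is the standard analysis of fully corrective greedy selection [14].

We first deduce the theorem from the lemmas.

**Proof of the theorem.**

*Step 1: the algorithm is well defined.* Let $z$ have level $2\le j\le t$. Up to the factor $1/Q_{j-1}$, the matrix $H_z$ is the Gram matrix of the matrices $K_z^{1/2}\Delta_uK_z^{1/2}$. By (3) and Lemma 1, these lie between $0$ and $I$ and have trace at most $Q_{j-1}$. Thus $H_z$ has entries in $[0,1]$, and (2) and (8) give

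$$\sum_u\mu_z(u)H_z(u,v)\le1/R_j.$$

Lemma 2 therefore applies. By (9), the copies of a leaf made in Split have total weight at most that of the original.

By (8) at the root, the marked labels have total weight at most $t/(R_{t+1}\gamma^2)=\beta$. If $b=0$, no label is marked. Hence Remove also keeps the total weight at each position at most 1.

The vectors $h$ chosen in Assign are orthonormal and $C_o$-orthogonal. If $s$ of them are chosen, then $C_o$ has at least $s$ eigenvalues greater than 1, so $s\le2r_o$. Consequently

$$\dim G_0\le4Q_{t+1},\qquad\|(I-\Pi_{G_0})K_o^{1/2}\|_{\rm op}^2\le2. \tag{12}$$

*Step 2: the family $\mathcal F$ and the cost.* Consider all systems and subspaces $G_J$ that can occur if, at each iteration, the tests are selected arbitrarily and $b$ is any vector in $G_J$. Let $\mathcal F$ consist of all resulting spaces

$$G_J+\operatorname{span}D_\Omega,\qquad|\Omega|=k.$$

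This family does not depend on $\ell$. By (6), all minimizers required by the algorithm exist and are unique.

A system determines its matrices, its tests and its Split children. It allows at most $(nP_1+1)^J$ spaces $G_J$, each of dimension at most $d=4Q_{t+1}+J$.

For a fixed $G_J$, condition (4) is a homogeneous linear inequality in $bb^T$, which lies in a space of dimension at most $d^2$. Homogeneous open halfspaces in that space have VC dimension at most $d^2$. By Sauer's lemma [15], there are at most $(P_1+1)^{d^2}$ possible sets of marked labels. Each iteration creates at most $4^t+t\le8^t$ children. Therefore

$$|\mathcal F|\le N^k(d_{\max}+1)\Big(8^t(nP_1+1)^J(P_1+1)^{d^2}\Big)^{d_{\max}+1}.$$

The parameter recurrences give $\ln Q_j=O_t(L\ln(2Q_{j-1}))$ for $2\le j\le t$, and $Q_{t+1}=O_t(Q_t^2)$. Also $\ln P\le e^L$ and $k\ln N\le t\ln P$. For large enough $C$, the number $M$ in (5) thus bounds both $\ln|\mathcal F|$ and $d+k$.

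One run visits at most $2\cdot8^{td_{\max}}=2tP$ systems. Since $\ln M=O_{t,\kappa}(L^t)$, we have $M=O_{t,\kappa}(P)$. Factorizations, and searches for vectors that violate a semidefinite inequality, can be done by symmetric Gaussian elimination. Together with Lemmas 1 and 2, this proves the cost bounds.

*Step 3: an unsuccessful iteration preserves a lift.* Write $\varepsilon=\varepsilon(x)$. For a recorded estimate $b$ and $\omega\ge0$, the lower bound in (6) shows that

$$\ell(b)-\ell(x)\le\rho^-\omega^2\quad\Longrightarrow\quad\|b-x\|\le\omega+\varepsilon/\rho^-. \tag{13}$$

Put $\omega_0=\max(\varepsilon/\rho^-,\eta\|\alpha\|)$. Call an iteration *successful* if $\ell(b)-\ell(x)\le\rho^-\omega_0^2$. Since $\hat x$ has the least recorded loss, one successful iteration proves (7).

Suppose that a system contains a lift and that its iteration is unsuccessful. We show that some child contains a lift, before light leaves are deleted.

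If (10) fails for $A,B$, then $z_A$ and $z_B$ lie in a common listed set $S$. The copies indexed by $S$, with the unchanged leaves at the other positions, form a lift in the corresponding Split child.

Suppose instead that (10) holds. By (3) and (12), each matrix $(I-\Pi_{G_0})K_oU_z$ has Frobenius norm at most $\sqrt{2Q_t}$. Each vector $\Delta_z^{1/2}\xi$ equals $U_z\xi'$ for some $\|\xi'\|\le\|\xi\|$. Hence Lemma 3 and Cauchy–Schwarz express $(I-\Pi_{G_0})x$ as a combination of tests with coefficients of $\ell_1$ norm at most $\Lambda\zeta$.

Put $\phi_i=\ell(b_i)-\ell(x)$. These numbers are nonincreasing and positive. Since $\nabla\ell(b_i)\perp G_i$, condition (6) gives

$$\phi_i\le-\langle\nabla\ell(b_i),x\rangle\le\Lambda\zeta\max_w|\langle\nabla\ell(b_i),w\rangle|.$$

Applying the upper bound in (6) along the selected test, we obtain $\phi_{i+1}\le\phi_i-\phi_i^2/(4\rho^+\Lambda^2\zeta^2)$. Taking reciprocals and summing yields

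$$\phi_J\le\frac{4\rho^+\Lambda^2\zeta^2}{J}\le\rho^-\gamma^2\zeta^2. \tag{14}$$

The iteration is unsuccessful, so $\gamma\zeta>\omega_0$. Thus $\zeta=\|x\|_o>0$, and (13) gives $\|b-x\|\le2\gamma\zeta$. By (11),

$$\zeta^2=\sum_A\langle\Delta_A^{1/2}x,\xi_A\rangle\le c_1\zeta\max_A\|\Delta_A^{1/2}x\|.$$

Some $A$ therefore has $\|\Delta_A^{1/2}x\|\ge4\gamma\zeta$. It follows that $\|\Delta_A^{1/2}b\|\ge2\gamma\zeta$, whereas $\|b\|_o<2\zeta$. So $z_A$ is marked, and the Remove child for any $a\in A$ contains the lift.

*Step 4: this cannot continue for long.* The initial system contains a lift. Follow it through unsuccessful iterations as in Step 3. Along this path, let $X_E$ be the sum of $\ln(1/\mu_z(S))$ over the splits of type $E$, and put $X=\sum_EX_E$. Let $n_a$ count the Remove steps at position $a$.

The leaf of the lift at position $a$ has weight between $P^{-1}e^{-\theta X}\beta^{-n_a}$ and 1. Therefore

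$$n_a\ln(1/\beta)\le\ln P+\theta X. \tag{15}$$

Next consider $p(z_E)$, which is initially at most $t$. No split increases it, and a Remove step multiplies it by at most $1/\beta$. After a split of type $E$, its new value is at most

$$\sum_{u\in S}p(u)\le2^t\mu_z(S)\,p(z_E)\le\mu_z(S)^{1/2}p(z_E),$$

by (2) and $\beta\le4^{-t}$. Since $z_E$ lies above a leaf of the lift,

$$P^{-1}e^{-\theta X}\le p(z_E)\le t\,e^{-X_E/2}\beta^{-\sum_an_a}.$$

With (15), this gives $X_E\le2(t+1)(\ln(tP)+\theta X)$. Sum over $E$ and use $t+1\le2^t$. The result is $\theta X\le\frac12(\ln(tP)+\theta X)$, that is,

$$\theta X\le\ln(tP).$$

This argument applies in each child before light leaves are deleted. The leaves of the lift thus have weight at least $1/(tP^2)$, and by induction they are never deleted.

Every split adds at least $\ln(1/\beta)$ to $X$. So the path has length at most

$$\frac{X}{\ln(1/\beta)}+\sum_an_a\le\frac{(\theta^{-1}+2t)\ln(tP)}{\ln(1/\beta)}\le d_{\max}.$$

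All its systems are visited, and an unsuccessful iteration always extends it. Hence some iteration is successful. ∎

**Proof of the corollaries.** Fix a subspace of dimension at most $M$. The inequalities

$$\tfrac12\|h\|^2\le\|\Phi h\|^2\le\tfrac32\|h\|^2$$

hold on it except with probability $2e^{C'M-c'm}$, for absolute constants $C',c'>0$ [16, Lemma 5.1]. A union bound over $\mathcal F$ gives (6) with $\rho^-=1/2$ and $\rho^+=3/2$, simultaneously for all $y$. Since $\nabla\ell(x)=-2\Phi^Te$, we have $\varepsilon(x)\le\sqrt6\|e\|$. This proves Corollary 1.

In Corollary 2, (6) holds with $\rho^\pm=1$, and

$$\varepsilon(D\alpha)\le2\|D\alpha-x_0\|+2\sigma\max_{F\in\mathcal F}\|\Pi_Fg\|.$$

By Gaussian concentration, the maximum is at most $\sqrt M+\sqrt{2(M+s)}$ with probability at least $1-e^{-s}$. Apply (7) and the triangle inequality. ∎

It remains to prove the lemmas. For Lemma 2 we need the following statement.

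**Proposition.** *Under the hypotheses of Lemma 2, with $C_1$ sufficiently large, put*

$$\vartheta=\theta/2,\qquad\beta_0=\beta\,\lceil\log_2(2P_1^3)\rceil^{-1/\vartheta}.$$

*Let $\nu$ be uniform on a nonempty symmetric set of ordered pairs $u\ne v$ with $H(u,v)\ge\tau$. For any probability measure $\lambda$ on $\mathcal U$, one can find in $P^{O(1)}$ operations a set $S$ with*

$$\mu(S)\le\beta_0,\qquad\nu(S\times S)>\mu(S)^\vartheta\lambda(S). \tag{16}$$

**Proof.** We construct polynomially many candidate sets and obtain a contradiction if none satisfies (16).

Starting from $\mathcal U'=\mathcal U$, repeatedly delete any vertex $u$ with

$$\nu(\{u\}\times\mathcal U')<(\lambda(u)+\mu(u))/8.$$

At most half the mass of $\nu$ is lost. Let $\nu'$ be the normalized remainder, $\pi$ its marginal, and $T(u,v)=\nu'(u,v)/\pi(u)$ its random walk. On $\mathcal U'$ we have $\pi\ge(\lambda+\mu)/8$ and $\pi\ge P_1^{-2}$. Consequently, a failing candidate $S\subseteq\mathcal U'$ with $\pi(S)\le\beta_0/8$ satisfies

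$$\nu'(S\times S)\le128\,\pi(S)^{1+\vartheta}. \tag{17}$$

The first candidate is $S_0=\{u\in\mathcal U':\beta_0\pi(u)>\mu(u)\}$. It has $\mu(S_0)\le\beta_0$, so its failure implies $\nu'(S_0\times S_0)\le2\beta_0^\vartheta\le1/2$. The set $\mathcal U_0=\mathcal U'\setminus S_0$ therefore has $\pi(\mathcal U_0)\ge1/4$.

Choose an integer $s=O_t(L)$ with $(1+\vartheta/2)^{2s}>2\log_2P_1$, and put

$$\gamma_0=(\tau/4)^{2s},\qquad\gamma_1=\gamma_0/(8s).$$

Write $H(u,v)=\langle\varphi(u),\varphi(v)\rangle$, and let $\psi=\varphi1_{\mathcal U_0}$. In vector-valued $L^2(\pi)$, both functions have norm at most 1, the operator $T$ is self-adjoint, and $\langle T\psi,\varphi\rangle\ge\tau/4$. Jensen's inequality for the spectral measure gives

$$\langle\psi,T^{2s}\psi\rangle\ge\|T\psi\|^{2s}\ge\gamma_0.$$

Hence some vertex $u_0$ satisfies $\sum_{v\in\mathcal U_0}T^{2s}(u_0,v)H(u_0,v)\ge\gamma_0$. Put $Y_0=\{v\in\mathcal U_0:H(u_0,v)\ge\gamma_0/2\}$. Then

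$$(T^{2s}1_{Y_0})(u_0)\ge\gamma_0/2. \tag{18}$$

By Markov's inequality,

$$\pi(Y_0)\le\frac{\mu(Y_0)}{\beta_0}\le\frac{2\tau^{C_1L}}{\beta_0\gamma_0}\le\beta_0\Big(\frac{\gamma_1^3}{512}\Big)^{2/\vartheta}. \tag{19}$$

The last inequality holds for large $C_1(t)$, because $\beta_0,\gamma_0,\gamma_1$ are all at least $\tau^{O_t(L)}$.

For $0\le i<2s$, define $Y_{i+1}=\{T1_{Y_i}>\gamma_1\}$ and take $Y_i\cup Y_{i+1}$ as a candidate. Its $\pi$-measure is at most $2\pi(Y_i)/\gamma_1$. If $\pi(Y_i)$ obeys the final bound in (19), then (17) applies and gives

$$\gamma_1\pi(Y_{i+1})\le\nu'(Y_{i+1}\times Y_i)\le512\,\gamma_1^{-2}\pi(Y_i)^{1+\vartheta}.$$

By induction, $\pi(Y_{i+1})\le\pi(Y_i)^{1+\vartheta/2}$ for all these $i$. Thus $\pi(Y_{2s})<P_1^{-2}$, so $Y_{2s}$ is empty.

Iterating $T1_{Y_i}\le\gamma_1+1_{Y_{i+1}}$ now gives $T^{2s}1_{Y_0}\le2s\gamma_1=\gamma_0/4$. This contradicts (18). ∎

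**Proof of Lemma 1.** For a label of level $j$, put $\bar p(z)=p(z)/W_j$. Consider the nonnegative potential

$$\Psi=\sum_z\bar p(z)\ln\frac{\det K_z}{\det K_z^-}.$$

Start with $C_z=0$ for all non-leaves. Then $\Psi\le tq\ln(1+q/\eta^2)$. We modify these matrices until every non-leaf satisfies

$$\sum_{u\prec z}\bar p(u)\Delta_u\le2\bar p(z)K_z^{-1}, \tag{20}$$

$$\bar p(z)\,r_z\le\bar p(z)+2\sum_{u\prec z}\bar p(u)\,r_u. \tag{21}$$

A change of $C_z$ affects only the terms of $\Psi$ belonging to $z$ and to labels below it.

If (20) fails, choose a violating vector $h$ with $h^TK_z^{-1}h=1$, and add $hh^T$ to $C_z$. The term of $z$ increases by $\bar p(z)\ln2$. For $u\prec z$ we have $h^T(K_u^-)^{-1}h\le1$, so its logarithm changes by

$$\ln\frac{1+h^TK_u^{-1}h}{1+h^T(K_u^-)^{-1}h}\le-\frac12h^T\Delta_uh.$$

Thus $\Psi$ decreases by at least $(1-\ln2)\bar p(z)$.

If (21) fails, halve $C_z$. The logarithm belonging to $z$ decreases by at least $r_z/2$. For $u\prec z$, the new $K_u^-$ is at least half the old one. Let $\lambda_i\ge0$ be the old eigenvalues of $(K_u^-)^{-1}C_u$. The logarithm belonging to $u$ increases by at most

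$$\sum_i\ln\frac{1+2\lambda_i}{1+\lambda_i}\le\sum_i\frac{\lambda_i}{1+\lambda_i}=r_u.$$

Thus $\Psi$ decreases by at least $\bar p(z)/2$.

Every move decreases $\Psi$ by at least $1/(4tP^2W_{t+1})$, and $W_{t+1}=O_t(P)$. So the process stops after $P^{O(1)}\ln(2/\eta)$ moves, each of cost $P^{O(1)}$.

At termination, (20) implies (8), because $p(u)\le W_{j-1}\bar p(u)$ for $u\prec z$. Leaves have $r_u\le\operatorname{rank}C_u\le q$. Finally, (21), (2) and induction on the level give

$$r_z\le1+2^{t+1}W_jQ_{j-1}\le Q_j.\qquad∎$$

**Proof of Lemma 2.** Maintain the symmetric set $\mathcal E$ of pairs still to be covered, and vertex weights $w(u)$, initially equal to 1. Apply the Proposition with $\nu$ uniform on $\mathcal E$ and $\lambda$ proportional to $w$. List the resulting set $S$, delete $S\times S$ from $\mathcal E$, and multiply the weights in $S$ by $1+\mu(S)^\vartheta$.

By (16), at least one pair is deleted, so there are at most $P_1^2$ steps. In one step, $|\mathcal E|$ is multiplied by $1-\nu(S\times S)$, while $\sum_uw(u)$ is multiplied by at most $1+\nu(S\times S)$. Their product never increases.

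The total vertex weight is therefore at most $P_1^3$ before the last step and at most $2P_1^3$ after it. Since $2^a\le1+a$ on $[0,1]$, every $u$ satisfies

$$\sum_{S\ni u}\mu(S)^\theta\le\beta_0^\vartheta\sum_{S\ni u}\mu(S)^\vartheta\le\beta_0^\vartheta\log_2(2P_1^3)\le1.\qquad∎$$

**Proof of Lemma 3.** Projecting $\alpha_a$ onto the range of $D_{\Omega_a}^T$, we can write

$$D_{\Omega_a}\alpha_a=C_{\{a\}}g_{\{a\}},\qquad g_{\{a\}}^TC_{\{a\}}g_{\{a\}}\le\eta^2\|\alpha_a\|^2\le\zeta^2.$$

In order of increasing $|A|$, define

$$g_A=\sum_{B\subsetneq A}f_B\quad(|A|\ge2),\qquad f_A=(K_A^-)^{-1}C_Ag_A\quad(|A|\ge1).$$

All index sets are nonempty subsets of $[t]$. We have $K_A^-=K_o+\sum_{E\supsetneq A}C_E$. When the equations $K_A^-f_A=C_Ag_A$ are summed over all $A$, the terms containing $C_E$ with $|E|\ge2$ cancel. What remains is

$$x=K_o\sum_Af_A. \tag{22}$$

Summing instead over the sets that contain a fixed $A$ gives

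$$K_o\sum_{B\supseteq A}f_B=K_A^-f_A+\sum_{B\not\supseteq A}\ \sum_{E\supsetneq A,\ E\supsetneq B}C_Ef_B.$$

Substitute this in (22). Writing $B\parallel A$ for incomparable sets, we obtain

$$x=K_A^-f_A+\sum_{B\subsetneq A}K_A^-f_B+\sum_{B\parallel A}K_{A\cup B}f_B. \tag{23}$$

Put $\chi_A=(f_A^TK_A^-f_A)^{1/2}$ and $\xi_A=\Delta_A^{1/2}K_Ag_A$. The identity $\Delta_AK_A=(K_A^-)^{-1}C_A$ shows that

$$f_A=\Delta_A^{1/2}\xi_A,\qquad\|\xi_A\|^2=\chi_A^2+g_A^TC_Ag_A. \tag{24}$$

For $B\subsetneq A$, both $C_A$ and $K_A^-$ are at most $K_B^-$. In particular,

$$(g_A^TC_Ag_A)^{1/2}\le\sum_{B\subsetneq A}\chi_B\qquad(|A|\ge2). \tag{25}$$

Let $Y=\max_A\|\xi_A\|$. Condition (10) says that $\Delta_A^{1/2}K_{A\cup B}\Delta_B^{1/2}$ has Frobenius norm at most $\delta$ when $B\parallel A$. Take the inner product of (23) with $f_A$. Since $|\langle f_A,x\rangle|\le\chi_A\|x\|_o$, this gives

$$\chi_A^2\le\chi_A\Big(\zeta+\sum_{B\subsetneq A}\chi_B\Big)+2^t\delta Y^2.$$

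As $2^t\delta=1/(4c^2)$, it follows that

$$\chi_A\le\zeta+\frac{Y}{2c}+\sum_{B\subsetneq A}\chi_B.$$

Induction yields $\chi_A\le2^{t|A|}(\zeta+Y/(2c))$. Equations (24) and (25), with the bound for $g_{\{a\}}$, then give $Y\le c(\zeta+Y/(2c))$. Hence $Y\le2c\zeta$ and $\sum_A\|\xi_A\|\le c_1\zeta$. Together with (22) and (24), this proves (11). ∎

## 5. Conclusion

For fixed sparsity, uniform and stable recovery from Gaussian measurements takes polynomially many arithmetic operations for every known dictionary, with an exponent independent of the sparsity. For growing sparsity, the exponent can be any fixed fraction of $k$, plus a constant. Higher accuracy needs no additional measurements, and the operation bound is linear in the number of digits requested.

The result has several limits. Condition (6) concerns the family $\mathcal F$, not only spans of atoms. That family depends on $\eta$, so Corollary 1 holds for each accuracy chosen in advance. The estimate need not be sparse in $D$. Costs are counted in exact real arithmetic, and the constants depending on $t$ are too large for practical use. Whether $O_k(\log N)$ measurements suffice with the same running time is not settled here.
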